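# Convergence of optimal order for boundary concentrated finite elements in elliptic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained Neumann boundary control with boundary observation on a polygon, with analytic coefficients and source term. Suppose that the desired state and the control bounds can be approximated in $L_2$ by piecewise polynomials with order $s\ge0$, as is the case for piecewise $H^s$ data. We construct boundary concentrated finite element spaces of boundary degree $k>s$ whose boundary meshes are graded with the help of coarser discrete solutions. For the variational discretization with $N$ unknowns, we prove that the $L_2$ errors of control and state on the boundary are $\mathcal O(N^{-(s+1)})$. No assumption is made on the angles of the polygon, the active set, or the regularity of the solution. For each $s>0$, an example shows that no $hp$ finite element space gives a better order. We also prove the order $N^{-2}$ for the original method with linear boundary elements, provided that the problem is $H^2$-regular and the state and adjoint state belong to $H^{t}(\Omega)$ for some $t>5/2$.

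**Keywords:** optimal boundary control, boundary concentrated finite elements, graded meshes, optimal convergence order

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon with boundary $\Gamma=\Gamma_1\cup\Gamma_2$. The subject of this paper is the problem of minimizing

$$J(y,u)=\frac12\int_{\Gamma_2}(y-y_d)^2\,dS+\frac\alpha2\int_{\Gamma_2}u^2\,dS \tag{1.1}$$

under the constraints

$$-\nabla\cdot(D\nabla y)+cy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_1,\qquad D\,\partial_ny=u\ \text{ on }\Gamma_2, \tag{1.2}$$

$$u_a\le u\le u_b\quad\text{a.e. on }\Gamma_2. \tag{1.3}$$

We denote its solution by $(y^*,u^*)$ and the adjoint state by $p^*$. We are interested in the error of the variational discretization [8] in terms of the number $N$ of unknowns.

For linear elements on quasi-uniform meshes, $N\sim h^{-2}$, and the order $h^{3/2}$ was obtained in [5, 9]. For domain observation, Apel, Pfefferer and Rösch [1] reached $h^2$ up to logarithms on graded meshes, which is almost $N^{-1}$. Pfefferer and Vexler [16] treat convex polyhedra, using weights that depend on the distance to the boundary.

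The boundary concentrated finite element method (BC-FEM) of Khoromskij and Melenk [11] needs only $N\sim h^{-1}$ unknowns for a boundary mesh size $h$. Beuchler, Pechstein and Wachsmuth [3, Theorem 3.10] applied it to (1.1)–(1.3). They proved

$$\sqrt\alpha\,\|u^*-u_h\|_{L_2(\Gamma_2)}+\|y^*-y_h\|_{L_2(\Gamma_2)}\le CN^{-\delta}\quad\text{if } y^*,p^*\in H^{1+\delta}(\Omega),\ 0<\delta<1, \tag{1.4}$$

and asked for a proof of the order $3/2$ seen in their experiments. Domain observation is treated in [2], and improved boundary error estimates are given in Wurst's thesis [19]. To our knowledge, the best bound available for the BC-FEM is of order $N^{-(\delta+1/2)}$ with $\delta\le1$. The $hp$ estimates in [12] concern distributed control and require global Sobolev regularity.

Wachsmuth and Wurst [18] obtained exponential convergence of a different $hp$ method. Their result concerns piecewise analytic data and finitely many switching points, towards which the mesh is refined geometrically. It does not apply to data of finite smoothness, for which the control can switch infinitely often.

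Our main result, Theorem 3.10, replaces (1.4) by

$$\sqrt\alpha\,\|u^*-u_h\|_{L_2(\Gamma_2)}+\|y^*-y_h\|_{L_2(\Gamma_2)}\le CN^{-(s+1)}. \tag{1.5}$$

Here $D,c,f$ are analytic, $s\ge0$ is the approximation order of $y_d,u_a,u_b$, and the degree on the boundary is any fixed $k>s$. The estimate holds on every Lipschitz polygon and for every active set, and it contains no logarithmic factor. By Theorem 4.1 its exponent is optimal.

The spaces in (1.5) are boundary concentrated spaces over graded boundary meshes. Refinement towards switching points is an idea from [18], but we never locate the exact ones. We grade towards all breakpoints of the coarser discrete solutions. This multiplies the number of unknowns only by a constant, and it allows a bootstrap argument that gains up to one order in each step. For the unmodified method of [3], Theorem 3.13 gives orders up to $N^{-2}$ under additional regularity assumptions.

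Section 2 states the assumptions and the regularity results for the state equation. Section 3 contains the discretization and the error estimates, and Section 4 the lower bound. Section 5 discusses limitations.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2(\Gamma_2)$, and $d(x)=\operatorname{dist}(x,\Gamma)$. The space of polynomials of total degree at most $n$ is $\mathcal P_n$. Constants $C$ may depend on the problem data and on the fixed parameters of the method. They never depend on the refinement level, the mesh size function, or the sets $Z$ introduced below.

## 2 Model Problem and Optimality Conditions

### 2.1 Model problem

Let $\Omega$ be a bounded Lipschitz polygon, and let $Z_0\subset\Gamma$ be a finite set containing its corners. For a finite set $Z$ with $Z_0\subset Z\subset\Gamma$, the components of $\Gamma\setminus Z$ are called *$Z$-intervals*, and we write $r_Z(x)=\operatorname{dist}(x,Z)$. Note that $d\le r_Z$. The set $\Gamma_1$ is a possibly empty union of closures of $Z_0$-intervals, and $\Gamma_2=\Gamma\setminus\Gamma_1\neq\emptyset$.

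**Assumption 2.1.** The functions $D,c,f$ are real analytic in a neighborhood of $\bar\Omega$, with $D>0$ and $c\ge0$ on $\bar\Omega$. If $\Gamma_1=\emptyset$, then $c\not\equiv0$. Furthermore, $\alpha>0$, $y_d,u_a,u_b\in L_2(\Gamma_2)$, and $u_a\le u_b$.

This assumption is in force everywhere. Fix an integer $k\ge1$. Let $\mathbb P(Z)$ consist of the functions on $\Gamma_2$ that are polynomials of degree at most $k$ on each $Z$-interval. They need not be continuous.

**Assumption 2.2 (data of order $s\ge0$).** There is a constant $M$ such that, for each $l\in\mathbb N_0$, we are given a set $Y_l$ with $Z_0\subset Y_l\subset\Gamma$ and functions $y_{d,l},u_{a,l},u_{b,l}\in\mathbb P(Y_l)$ satisfying

$$|Y_l|\le M2^l,\qquad \|y_d-y_{d,l}\|+\|u_a-u_{a,l}\|+\|u_b-u_{b,l}\|\le M2^{-ls}.$$

For $s=0$ this is no restriction. If the data belong to $H^s$ on each $Z_0$-interval and $s\le k+1$, one can take uniform partitions and $L_2$ projections. Nonuniform sets $Y_l$ also accommodate jumps and algebraic singularities.

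### 2.2 Optimality conditions and regularity

The form $a(y,v)=\int_\Omega(D\nabla y\cdot\nabla v+cyv)\,dx$ is coercive on $V=\{v\in H^1(\Omega):v|_{\Gamma_1}=0\}$. Define $Sg\in V$ for $g\in L_2(\Gamma_2)$, and $y_f\in V$, by

$$a(Sg,v)=\langle g,v\rangle,\qquad a(y_f,v)=\int_\Omega fv\,dx\qquad\forall v\in V.$$

Let $P(v)=\max\{u_a,\min\{u_b,v\}\}$. The unique solution of (1.1)–(1.3) is characterized by

$$y^*=Su^*+y_f,\qquad p^*=S(y^*-y_d),\qquad u^*=P(-p^*/\alpha), \tag{2.1}$$

see [3, Section 2.2].

We use the following shift theorem [7]. There is $\gamma\in(0,1/2)$ such that, for $w\in V$,

$$|a(w,v)|\le\Lambda\|v\|_{H^{1-\gamma}(\Omega)}\quad\forall v\in V\qquad\Longrightarrow\qquad\|w\|_{H^{1+\gamma}(\Omega)}\le C\Lambda. \tag{2.2}$$

We fix such a $\gamma$; its size will not affect the convergence order. We also use Hardy's inequality [6, Section 1.4.4],

$$\|d^{-t}v\|_{L_2(\Omega)}\le C_t\|v\|_{H^t(\Omega)},\qquad0\le t<1/2. \tag{2.3}$$

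Put $\|w\|_\gamma=\|d^{-\gamma}(|w|+|\nabla w|)\|_{L_2(\Omega)}$.

**Lemma 2.3.** *We have $\|y_f\|_\gamma\le C$ and $\|Sg\|_\gamma\le C\|g\|$. Suppose that every $Z$-interval in $\Gamma_2$ has length at most $H$ and that $g$ has mean zero on each of them. Then*

$$\|Sg\|_{H^1(\Omega)}\le CH^{1/2}\|g\|,\qquad\|Sg\|_\gamma\le CH^{1/2-\gamma}\|g\|.$$

*Proof.* The first two bounds follow from (2.2), (2.3) and the trace theorem. Let $\bar v_I$ be the mean of $v$ on an interval $I$. For $0<t<1$, the definition of the Slobodeckij seminorm gives $\|v-\bar v_I\|_{L_2(I)}\le|I|^t|v|_{H^t(I)}$. For $0<t\le1/2$, the mean value condition and the trace theorem therefore yield

$$|\langle g,v\rangle|\le CH^t\|g\|\,\|v\|_{H^{t+1/2}(\Omega)}.$$

Take $t=1/2$ and use coercivity. Then take $t=1/2-\gamma$ and use (2.2) and (2.3). ∎

For $w=Sg+\iota y_f$ with $\iota\in\{0,1\}$, we introduce the vector-valued function

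$$W=\big(\iota,(\partial^\nu w)_{|\nu|\le k+1}\big).$$

**Lemma 2.4.** *(a) There is a constant $A$ such that, for all $g\in L_2(\Gamma_2)$, all discs $B(x,R)\subset\Omega$ and all $\nu$,*

$$|\partial^\nu W(x)|\le CA^{|\nu|}|\nu|!\,R^{-1-|\nu|}\|W\|_{L_2(B(x,R))}.$$

*(b) Let $g\in\mathbb P(Z)$ and $r=r_Z$. Let $\lambda$ be the sum of the measures $(|\nabla w|^2+w^2+\iota)\,dx$ on $\Omega$ and $rg^2\,dS$ on $\Gamma_2$. Then*

$$|W(x)|^2\le Cr(x)^{-2k-2}\,\lambda\big(B(x,r(x)/2)\big),\qquad x\in\Omega.$$

*Proof.* (a) Differentiate the equation $\Delta w=D^{-1}(-\nabla D\cdot\nabla w+cw-\iota f)$ up to $k+1$ times. This shows that $W$ solves a homogeneous system

$$\Delta W+A_1\partial_1W+A_2\partial_2W+A_0W=0$$

with coefficients analytic near $\bar\Omega$. After scaling $B(x,R)$ to the unit disc, the coefficients satisfy uniform analyticity bounds. The assertion is then the interior analyticity estimate for elliptic systems [15].

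(b) There is $c_0\in(0,1/4]$, depending only on $\Omega$, with the following property. For $\xi\in\Gamma\setminus Z$ and $R\le2c_0r(\xi)$, the set $B(\xi,R)\cap\Omega$ is a half-disc whose flat side lies in one $Z$-interval.

If $d(x)\ge c_0r(x)/2$, let $B=B(x,c_0r(x)/2)$. Otherwise, let $B$ be the half-disc of radius $c_0r(x)$ about a boundary point nearest to $x$. In either case, $B\subset B(x,r(x)/2)$ has radius $R\sim r(x)$, and $x$ lies in the concentric disc or half-disc of radius $R/2$.

Let $\bar w=0$ if $B$ has a flat side in $\Gamma_1$, and let $\bar w$ be the mean of $w$ on $B$ otherwise. The function $w-\bar w$ solves the differential equation with source $\iota f-c\bar w$. On the flat side, if there is one, it has zero Dirichlet data or polynomial Neumann data of degree at most $k$.

Scale $B$ to unit size. Apply local elliptic regularity [13, Chapter 4], Sobolev's embedding, the Poincaré or Friedrichs inequality, and the equivalence of norms on polynomials. For $|\nu|\le k+1$ this gives

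$$R^{|\nu|}|\partial^\nu(w-\bar w)(x)|\le C\big(\|\nabla w\|_{L_2(B)}+R^2(\iota+|\bar w|)+R^{1/2}\|g\|_{L_2(\Gamma_2\cap\partial B)}\big).$$

Since $R\le C$ and $\iota+|\bar w|\le CR^{-1}\lambda(B)^{1/2}$, the assertion follows. ∎

## 3 Discretization, error estimates

### 3.1 Boundary concentrated elements over graded boundary meshes

We let the boundary mesh size vary along $\Gamma$. A *size function* is a function $\sigma:\bar\Omega\to(0,1+\operatorname{diam}\Omega]$ with Lipschitz constant at most one such that

$$\sigma(\xi)\le3\sigma(x)\qquad\text{if }\xi\in\Gamma\text{ and }|x-\xi|\le2d(x). \tag{3.1}$$

**Definition 3.1.** A *geometric mesh for $\sigma$* is a conforming, shape-regular triangulation $\mathcal T$ that has $Z_0$ among its nodes and satisfies

$$c_1h_K\le\sigma+d\le c_2h_K\quad\text{on each }K\in\mathcal T,\qquad h_K=\operatorname{diam}K.$$

The constants $c_1,c_2>0$ and the shape regularity constant are fixed. With $d_K=\min_Kd$, $\sigma_K=\max_K\sigma$ and a slope $\beta>0$, put

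$$p_K=k+\big\lfloor\beta\log\max\{1,d_K/\sigma_K\}\big\rfloor,\qquad V_h=\{v\in V:v|_K\in\mathcal P_{p_K}\ \ \forall K\in\mathcal T\}.$$

Triangles are regarded as closed. Those meeting $\Gamma$ have degree exactly $k$.

Such meshes exist with constants independent of $\sigma$. Start from a fixed, compatibly labeled triangulation. Apply newest vertex bisection with conforming closure as long as some $K$ satisfies $h_K>\min_K(\sigma+d)$. Every triangle $K'$ created in refining $K$ satisfies $h_K+\operatorname{dist}(K,K')\le Ch_{K'}$, see [4, 17]. By Lipschitz continuity, $\sigma+d\le Ch_{K'}$ on $K'$. Hence the process terminates with a mesh as required.

**Lemma 3.2.** *Both $\dim V_h$ and the number of boundary nodes are at most $C\int_\Gamma\sigma^{-1}dS$.*

*Proof.* The length of a boundary edge is comparable to $\sigma$ on that edge, which bounds the number of boundary nodes. Since $d_K/\sigma_K\le d/\sigma$ on $K$,

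$$\dim V_h\le C\sum_Kp_K^2\le C\int_\Omega\frac{1+\log^2\max\{1,d/\sigma\}}{(\sigma+d)^2}\,dx\le C\int_\Omega\frac{dx}{\sigma^{1/2}(\sigma+d)^{3/2}}.$$

The set of $\xi\in\Gamma$ with $|x-\xi|\le2d(x)$ has length at least $d(x)/C$. Averaging over this set and using (3.1), we bound the last integral by

$$C\int_\Gamma\int_{\mathbb R^2}\frac{dx\,dS_\xi}{|x-\xi|\,\sigma(\xi)^{1/2}(\sigma(\xi)+|x-\xi|)^{3/2}}=4\pi C\int_\Gamma\frac{dS}\sigma.\qquad∎$$

### 3.2 Approximation properties

Write $E_h(w)=\inf_{v\in V_h}\|w-v\|_{H^1(\Omega)}$. We need a classical fact on polynomial approximation, with constants that are uniform in the set.

**Lemma 3.3.** *Let $\omega\subset\overline{B(0,1)}$ be compact and $0<\rho\le1$. Suppose that $|\partial^\nu z|\le\Lambda A^{|\nu|}|\nu|!$ for all $\nu$ on the $\rho$-neighborhood of $\omega$. Then for each $n$ there is $q\in\mathcal P_n$ with*

$$\max_\omega\big(|z-q|+|\nabla(z-q)|\big)\le C\Lambda e^{-bn},$$

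*where $C,b>0$ depend only on $A$ and $\rho$.*

*Proof.* For $m\ge4$, take an Ehrenpreis cutoff $\chi$ [10, Section 1.4]. It equals one near $\omega$, is supported in the $\rho$-neighborhood, and satisfies $|\partial^\nu\chi|\le(Cm)^{|\nu|}$ for $|\nu|\le m$. By Leibniz' rule, the Fourier transform $F$ of $\chi z$ satisfies

$$|F(\xi)|\le C\Lambda\min\{1,(C_1m/|\xi|)^m\}.$$

Put $T=2C_1m$. In the Fourier inversion formula, omit the region $|\xi|>T$. In the remaining integral, replace $e^{ix\cdot\xi}$ by its Taylor polynomial of degree $n$, and take the real part. On $\omega$, the errors in the function and its gradient are at most

$$C\Lambda T^3\big(2^{-m}+(eT/n)^n\big).$$

For large $n$, choose $m=\lfloor n/(4eC_1)\rfloor$. For the remaining $n$, take $q=0$. ∎

Let $x_i$ be the mesh nodes and $\varphi_i$ the piecewise linear hat functions. Set $\omega_i=\operatorname{supp}\varphi_i$, $h_i=\operatorname{diam}\omega_i$ and $\sigma_i=\max_{\omega_i}\sigma$. There are two kinds of patches.

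- If $\omega_i$ meets $\Gamma$, then $h_i\sim\sigma_i$. We put $\omega_i^+=\omega_i$.
- Otherwise $\rho_i=\operatorname{dist}(\omega_i,\Gamma)\sim h_i$ by shape regularity. We let $\omega_i^+$ be the $\rho_i/4$-neighborhood of $\omega_i$.

In both cases, $\sigma+d\sim h_i$ and $\sigma_i+d\le Ch_i$ on $\omega_i^+$. In particular, the sets $\omega_i^+$ have uniformly bounded overlap. Define

$$n_i=\max\Big\{k,\ \min_{K\subset\omega_i}p_K-1\Big\},\qquad \mathcal E_i(w)=\min_q\Big(\|\nabla(w-q)\|_{L_2(\omega_i)}+h_i^{-1}\|w-q\|_{L_2(\omega_i)}\Big).$$

The minimum is over all $q\in\mathcal P_{n_i}$ with $\varphi_iq=0$ on $\Gamma_1$. This is a constraint only if $x_i\in\Gamma_1$.

**Lemma 3.4.** *For $w\in V$,*

$$E_h(w)^2\le C\sum_i\mathcal E_i(w)^2,\qquad\mathcal E_i(w)\le C\|\nabla w\|_{L_2(\omega_i)}. \tag{3.2}$$

*There is $\beta_0$, depending only on $\Omega,D,c,f,k$ and the mesh constants, such that for $\beta\ge\beta_0$ and $w=Sg+\iota y_f$,*

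$$\mathcal E_i(w)\le C\sigma_i^{k+1}h_i^{-1}\|W\|_{L_2(\omega_i^+)}. \tag{3.3}$$

*Proof.* We use the partition of unity method [14], with a correction that avoids the loss of one degree. Let $q_i$ be minimizers and put $v=\sum_i\varphi_iq_i\in V$. Since $w-v=\sum_i\varphi_i(w-q_i)$,

$$\|w-v\|_{H^1(\Omega)}^2+\sum_Kh_K^{-2}\|w-v\|_{L_2(K)}^2\le C\sum_i\mathcal E_i(w)^2.$$

If $p_K>k$, then $v|_K\in\mathcal P_{p_K}$. If $p_K=k$, then $v|_K\in\mathcal P_{k+1}$.

Let $I_k$ be Lagrange interpolation of degree $k$. Define a continuous piecewise polynomial $\zeta$ of degree $k+1$ by its values at the Lagrange nodes of that degree. At nodes belonging to a triangle with $p_K=k$ it equals $v-I_kv$, and at all other nodes it vanishes. Then $\zeta=0$ on $\Gamma_1$, and $v-\zeta=I_kv$ on the triangles with $p_K=k$. Hence $v-\zeta\in V_h$.

For each such triangle choose a vertex $x_{i(K)}$. Since $q_{i(K)}\in\mathcal P_k$, scaling gives

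$$\|\zeta\|_{H^1(\Omega)}^2\le C\sum_{p_K=k}\|v-I_kv\|_{L_\infty(K)}^2\le C\sum_{p_K=k}h_K^{-2}\|v-q_{i(K)}\|_{L_2(K)}^2\le C\sum_i\mathcal E_i(w)^2.$$

This proves the first inequality in (3.2). For the second, take $q=0$ if $x_i\in\Gamma_1$, and the mean of $w$ otherwise.

Now suppose that $\omega_i$ meets $\Gamma$. As $h_i\sim\sigma_i$, the Bramble–Hilbert lemma provides $q\in\mathcal P_k$ with the error bound in (3.3). If $x_i\in\Gamma_1$, we must make $q$ vanish on the one or two Dirichlet edges at $x_i$. After scaling to $h_i=1$, these edges contain segments of fixed length starting at $x_i$, with finitely many possible directions. By finite dimensionality, the distance of $q$ from the polynomials in $\mathcal P_k$ that vanish on these segments is at most $C$ times the $L_2$ norm of $q$ on them. Since $w$ vanishes there, this norm is at most $C\|w-q\|_{H^1(\omega_i)}$. Thus (3.3) holds.

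Finally, suppose that $\omega_i\cap\Gamma=\emptyset$. Let $z$ be $w$ minus its Taylor polynomial of degree $k$ at $x_i$. Lemma 2.4(a) with $R=\rho_i/8$ gives, after enlarging $A$,

$$|\partial^\nu z|\le CA^{|\nu|}|\nu|!\,h_i^{k-|\nu|}\|W\|_{L_2(\omega_i^+)}$$

on the $\rho_i/8$-neighborhood of $\omega_i$, for $|\nu|\ge k+1$. This neighborhood is star-shaped with respect to $x_i$, so Taylor's formula extends the bound to all $\nu$. By scaling and Lemma 3.3,

$$\mathcal E_i(w)\le Ce^{-bn_i}h_i^k\|W\|_{L_2(\omega_i^+)}.$$

We have $n_i\ge\beta\log(h_i/\sigma_i)-C$ and $\sigma_i\le Ch_i$. Hence (3.3) follows with $\beta_0=(k+1)/b$. ∎

From now on $\beta\ge\beta_0$. Put

$$\theta=\frac{2\gamma}{2k+1},\qquad\sigma_{Z,\varepsilon}=\varepsilon^\theta(r_Z+\varepsilon)^{1-\theta}\quad(\varepsilon>0).$$

These functions, and minima of finitely many of them, have Lipschitz constant at most one and satisfy (3.1). The set $\{\xi\in\Gamma:r_Z(\xi)<t\}$ has length at most $C\min\{|Z|t,1\}$. Therefore

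$$\int_\Gamma\sigma_{Z,\varepsilon}^{-1}\,dS\le\varepsilon^{-\theta}\int_\Gamma r_Z^{\theta-1}\,dS\le C\varepsilon^{-\theta}|Z|^{1-\theta}. \tag{3.4}$$

The next estimate is uniform in the number and the spacing of the points of $Z$. The points of $Z\setminus Z_0$ need not be mesh nodes.

**Theorem 3.5.** *Let $\sigma\le\sigma_{Z,\varepsilon}$ and $w=Sg+\iota y_f$ with $g\in\mathbb P(Z)$. Then*

$$E_h(w)\le C\varepsilon^\gamma\big(\|w\|_\gamma+\|r_Z^{1/2-\gamma}g\|+\iota\big).$$

*Proof.* Write $r=r_Z$ and $\kappa=\varepsilon^\theta r^{1-\theta}$. At every point of $\omega_i$ we have $h_i\le C(\sigma+d)\le C(r+\varepsilon)$.

If $r\le\varepsilon$ somewhere on $\omega_i$, then $d\le C\varepsilon$ on $\omega_i$. By (3.2), these patches contribute at most $C\varepsilon^{2\gamma}\|w\|_\gamma^2$ to $\sum_i\mathcal E_i(w)^2$.

On any other patch, $h_i\le C\min_{\omega_i}r$. Thus all values of $r$ on $\omega_i^+$ are comparable, and $\sigma_i\le C\kappa$ there. As $t\mapsto t^{k+1}/(t+d)$ is increasing,

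$$\frac{\sigma_i^{k+1}}{h_i}\le C\frac{\sigma_i^{k+1}}{\sigma_i+d}\le C\frac{\kappa^{k+1}}{\kappa+d}\qquad\text{on }\omega_i^+.$$

By (3.3), the bounded overlap and Lemma 2.4(b), these patches contribute at most a constant times

$$\mathcal I=\int_\Omega\frac{(\kappa/r)^{2k+2}}{(\kappa+d)^2}\,\lambda\big(B(x,r(x)/2)\big)\,dx.$$

If $\xi\in B(x,r(x)/2)$, then $r(\xi)\sim r(x)$ and $|x-\xi|\le r(\xi)$. Moreover, $d$ is at least the distance to the union of the finitely many lines containing the sides of $\Omega$. Consequently,

$$\int_{\Omega\cap B(\xi,R)}(t+d)^{-2}\,dx\le CR/t\qquad(R,t>0).$$

Apply Fubini's theorem and use this bound with $R=r(\xi)$ and $t=\kappa(\xi)$. The result is

$$\mathcal I\le C\int(\kappa/r)^{2k+1}\,d\lambda=C\varepsilon^{2\gamma}\int r^{-2\gamma}\,d\lambda.$$

Since $r\ge d$ and $2\gamma<1$, the last integral is at most $C(\|w\|_\gamma^2+\iota+\|r^{1/2-\gamma}g\|^2)$. ∎

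### 3.3 The discrete problems

Let $R_h:V\to V_h$ be the projection that is orthogonal with respect to $a$. The variational discretization minimizes $J$ subject to (1.3) and the Galerkin approximation of (1.2). Its unique solution is characterized by

$$y_h=R_h(Su_h+y_f),\qquad p_h=R_hS(y_h-y_d),\qquad u_h=P(-p_h/\alpha). \tag{3.5}$$

We now specify a sequence of spaces, writing the level $l$ in place of the index $h$. For $0\le j\le l$, put

$$m_{j,l}=1+\min\{j,l-j\},\qquad\varepsilon_{j,l}=2^{-j}\big(2^{j-l}m_{j,l}^2\big)^{1/\theta}.$$

**Algorithm 3.6.** Starting from $Z_0$, perform the following steps for $l=0,1,2,\dots$

1. Construct the space $V_l$ of Definition 3.1 for the size function $\sigma^{(l)}=\min_{0\le j\le l}\sigma_{Z_j,\varepsilon_{j,l}}$. Set $N_l=\dim V_l$.
2. Solve (3.5) in $V_l$ to obtain $(y_l,p_l,u_l)$.
3. Let $X_l$ be the union of $Y_l$ and the boundary nodes of the mesh. On each $X_l$-interval in $\Gamma_2$, find the zeros of those pairwise differences of $-p_l/\alpha$, $u_{a,l}$, $u_{b,l}$ that do not vanish identically. Let $Z_{l+1}$ consist of these zeros, $X_l$ and $Z_l$.

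The algorithm does not use the value of $s$. The data approximations serve only to choose the meshes; (3.5) contains the exact data. Step 3 ensures that

$$y_l|_{\Gamma_2}-y_{d,l}\in\mathbb P(Z_{l+1}),\qquad\tilde u_l:=\max\{u_{a,l},\min\{u_{b,l},-p_l/\alpha\}\}\in\mathbb P(Z_{l+1}). \tag{3.6}$$

Also, $\|u_l-\tilde u_l\|\le M2^{-ls}$, because $\max$ and $\min$ are Lipschitz continuous.

**Lemma 3.7.** *We have $|Z_l|+N_l\le C2^l$, and every $Z_l$-interval has length at most $C2^{-l}$.*

*Proof.* The term $j=0$ gives $\sigma^{(l)}\le(1+\operatorname{diam}\Omega)2^{-l}$. As $Z_{l+1}$ contains the boundary nodes of level $l$, the bound on the lengths follows.

Let $B_l=\max_{j\le l}2^{-j}|Z_j|\ge1$. By (3.4),

$$\int_\Gamma\frac{dS}{\sigma^{(l)}}\le C2^l\sum_{j=0}^lm_{j,l}^{-2}\big(2^{-j}|Z_j|\big)^{1-\theta}\le C2^lB_l^{1-\theta}.$$

Step 3 finds at most $3k$ zeros per $X_l$-interval. Hence Lemma 3.2 and Assumption 2.2 give

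$$2^{-l-1}|Z_{l+1}|\le\tfrac12B_l+C_2B_l^{1-\theta}$$

with $C_2$ independent of $l$. By induction, $B_l\le\max\{|Z_0|,(2C_2)^{1/\theta}\}$. Lemma 3.2 now bounds $N_l$ as well. ∎

Let $Q_j$ be the $L_2(\Gamma_2)$ projection onto $\mathbb P(Z_j)$, and let $Q_{-1}=0$. Put $\mu_{j,l}=2^{-k(l-j)}m_{j,l}^{2k+1}$. Then

$$\sum_{j=0}^l\mu_{j,l}\,2^{-jt}\le C_t\,2^{-l\min\{t,k\}}\qquad(t\ge0,\ t\ne k). \tag{3.7}$$

To see this, use $m_{j,l}\le1+l-j$ if $t<k$, and $m_{j,l}\le1+j$ if $t>k$.

**Theorem 3.8.** *For all $g\in L_2(\Gamma_2)$,*

$$E_l(Sg)\le C2^{-l/2}\sum_{j=0}^l\mu_{j,l}\|g-Q_{j-1}g\|,\qquad E_l(y_f)\le C2^{-l(k+1/2)}. \tag{3.8}$$

*For all $w\in V$,*

$$\|w-R_lw\|\le C2^{-l/2}E_l(w). \tag{3.9}$$

*Proof.* The spaces $\mathbb P(Z_j)$ are nested. Thus $g_j=(Q_j-Q_{j-1})g$ belongs to $\mathbb P(Z_j)$ and satisfies $\|g_j\|\le\|g-Q_{j-1}g\|$. For $j\ge1$, it has mean zero on every $Z_{j-1}$-interval in $\Gamma_2$. Lemmas 2.3 and 3.7 give, for all $j\ge0$,

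$$\|Sg_j\|_\gamma+\|r_{Z_j}^{1/2-\gamma}g_j\|\le C2^{-j(1/2-\gamma)}\|g_j\|.$$

For $j\le l$ we may apply Theorem 3.5 with $Z=Z_j$ and $\varepsilon=\varepsilon_{j,l}$. Since $\gamma/\theta=k+1/2$,

$$E_l(Sg_j)\le C\varepsilon_{j,l}^\gamma\,2^{-j(1/2-\gamma)}\|g_j\|=C2^{-l/2}\mu_{j,l}\|g_j\|.$$

For the remainder, Lemma 2.3 yields

$$\|S(g-Q_lg)\|_{H^1(\Omega)}\le C2^{-l/2}\|g-Q_{l-1}g\|.$$

As $\mu_{l,l}=1$, summation proves the first bound in (3.8). The second follows from Theorem 3.5 with $g=0$, $\iota=1$, $Z=Z_0$ and $\varepsilon=\varepsilon_{0,l}$.

From (3.8) and (3.7) with $t=0$, we obtain $E_l(Sg)\le C2^{-l/2}\|g\|$. The Aubin–Nitsche argument gives

$$\langle g,w-R_lw\rangle=a(Sg-R_lSg,\,w-R_lw)\le CE_l(Sg)E_l(w), \tag{3.10}$$

and (3.9) follows. ∎

### 3.4 Error estimates for the optimal control problem

The following reduction is [3, Theorem 3.9], whose idea goes back to [9]. We recall the proof, which works for any space $V_h$.

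**Lemma 3.9.** *The solutions of (2.1) and (3.5) satisfy*

$$\alpha\|u^*-u_h\|^2+\|y^*-y_h\|^2\le\alpha^{-1}\|p^*-R_hp^*\|^2+\|y^*-R_hy^*\|^2.$$

*Proof.* Adding the variational inequalities for the two projections gives $\alpha\|u^*-u_h\|^2\le\langle u_h-u^*,p^*-p_h\rangle$. The state and adjoint equations give

$$\langle u_h-u^*,R_hp^*-p_h\rangle=a(y_h-R_hy^*,R_hp^*-p_h)=\langle y^*-y_h,\,y_h-R_hy^*\rangle.$$

Therefore

$$\alpha\|u^*-u_h\|^2+\|y^*-y_h\|^2\le\langle u_h-u^*,p^*-R_hp^*\rangle+\langle y^*-y_h,y^*-R_hy^*\rangle,$$

and Young's inequality completes the proof. ∎

We come to the main result.

**Theorem 3.10.** *Let Assumptions 2.1 and 2.2 hold with $s\ge0$, $s\ne k$, and let $\beta\ge\beta_0$. Put $\bar s=\min\{s,k\}$. Then Algorithm 3.6 produces spaces of dimension $N_l\le C2^l$ and solutions satisfying*

$$\sqrt\alpha\,\|u^*-u_l\|+\|y^*-y_l\|+\|p^*-p_l\|\le C2^{-l(\bar s+1)}\le CN_l^{-(\bar s+1)}, \tag{3.11}$$

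$$\|y^*-y_l\|_{H^1(\Omega)}+\|p^*-p_l\|_{H^1(\Omega)}\le C2^{-l(\bar s+1/2)}\le CN_l^{-(\bar s+1/2)}. \tag{3.12}$$

*In particular, every fixed boundary degree $k>s$ gives the order $N_l^{-(s+1)}$ in (3.11).*

*Proof.* The dimension bound is Lemma 3.7. If $s\ge k+1$, we replace $s$ by $k+1/2$, which leaves $\bar s$ unchanged. Thus we may assume $s<k+1$. Put

$$e_l=\|u^*-u_l\|+\|y^*-y_l\|,\qquad\eta_l=E_l(y^*)+E_l(p^*).$$

Lemma 3.9 and (3.9) show that

$$e_l\le C2^{-l/2}\eta_l. \tag{3.13}$$

In particular, $e_l$ is bounded.

Let $t\in[0,s]$ with $t\ne k$, and suppose that $e_j\le C2^{-jt}$ for all $j$. Let $g$ be either $u^*$ or $y^*-y_d$. For $j\ge2$, the corresponding function in (3.6) on level $j-2$ belongs to $\mathbb P(Z_{j-1})$. Hence

$$\|g-Q_{j-1}g\|\le e_{j-2}+M2^{-(j-2)s}\le C2^{-jt}.$$

For $j=0,1$, the final bound holds because $\|g-Q_{j-1}g\|\le\|g\|$. Now (2.1), (3.8), (3.7) and (3.13) give

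$$\eta_l\le C2^{-l(\min\{t,k\}+1/2)},\qquad e_l\le C2^{-l(\min\{t,k\}+1)}\qquad\text{for all }l. \tag{3.14}$$

Since $s<k+1$, there are numbers $0=t_0<\dots<t_n=s$ with $t_{i+1}\le t_i+1$ and $t_i<k$ for $i<n$. The hypothesis on $e_j$ holds for $t_0$. If it holds for $t_i$ with $i<n$, then (3.14) shows that it holds for $t_{i+1}$. After finitely many steps we obtain (3.14) with $t=s$.

Finally,

$$R_ly^*-y_l=R_lS(u^*-u_l),\qquad R_lp^*-p_l=R_lS(y^*-y_l),$$

and both functions have $H^1$ norm at most $Ce_l$. Together with Céa's lemma and (3.9), this proves (3.12) and the bound for $\|p^*-p_l\|$. ∎

**Remark 3.11.** Under the data assumptions of [3], the case $s=0$ already gives $N^{-1}$ on every Lipschitz polygon, whereas (1.4) is limited by the corner singularities. Linear boundary elements give $N^{-2}$ if $s>1$. If $s=k$, the theorem applies with every smaller value of $s$.

**Remark 3.12.** Lemma 3.7 gives $\sum_{j\le l}N_j\le C2^l$. Thus (3.11) and (3.12) remain true if $N_l$ is replaced by the total number of unknowns on all levels up to $l$.

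### 3.5 Quasi-uniform boundary meshes

Lemma 3.4 also improves (1.4) without any change to the method. In this subsection, $V_h$ is the space of [3, Definitions 3.1–3.3]. Its mesh is a geometric mesh for $\sigma\equiv h$, and its degrees satisfy $p_K\ge1$ and $p_K\ge\beta\log(h_K/h)-C$, with $\beta$ proportional to the slope. Only these lower bounds on the degrees were used in the proof of Lemma 3.4. That lemma therefore applies with $k=1$ if the slope is sufficiently large.

We assume $H^2$-regularity in the form

$$\|S(v|_{\Gamma_2})\|_{H^2(\Omega)}\le C\|v\|_{H^1(\Omega)}\qquad\forall v\in V. \tag{3.15}$$

It holds, for instance, if $\Omega$ is convex and $\Gamma_1=\emptyset$, see [6].

**Theorem 3.13.** *Let Assumption 2.1 and (3.15) hold, and let the slope be sufficiently large. If $y^*,p^*\in H^{1+\delta}(\Omega)$ with $1\le\delta\le2$ and $\delta\ne3/2$, then*

$$\sqrt\alpha\,\|u^*-u_h\|+\|y^*-y_h\|\le Ch^{\min\{\delta+1/2,\,2\}},\qquad\dim V_h\le Ch^{-1}.$$

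*Proof.* The dimension bound is [3, Lemma 3.5]. For $w=Sg+\iota y_f$, Lemma 3.4 gives

$$E_h(w)\le Ch^2\|(h+d)^{-1}W\|_{L_2(\Omega)}. \tag{3.16}$$

For $w\in\{y^*,p^*\}$ we have $W\in H^{\delta-1}(\Omega)$. If $\delta<3/2$, then $h+d\ge h^{2-\delta}d^{\delta-1}$ and (2.3) give $E_h(w)\le Ch^\delta$.

If $\delta>3/2$, extend $W$ to $H^{\delta-1}(\mathbb R^2)$. Its traces on lines parallel to the sides of $\Omega$ are uniformly bounded in $L_2$. Integration in the normal directions gives $\|(h+d)^{-1}W\|_{L_2(\Omega)}^2\le C/h$. Hence $E_h(w)\le Ch^{3/2}$.

By (3.10) and Lemma 3.9, it remains to prove $E_h(Sg)\le Ch^{1/2}\|g\|$ for all $g\in L_2(\Gamma_2)$. The operator $Tg=(Sg)|_{\Gamma_2}$ is bounded and self-adjoint on $L_2(\Gamma_2)$, and $\langle Tg,g\rangle=a(Sg,Sg)\ge0$. Split $g=g_1+g_2$ according to the spectral intervals $[0,h]$ and $(h,\infty)$ of $T$. Then

$$a(Sg_1,Sg_1)\le h\|g\|^2.$$

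The function $v=ST^{-1}g_2$ has trace $g_2$ on $\Gamma_2$ and satisfies $a(v,v)\le h^{-1}\|g\|^2$. By (3.16) and (3.15),

$$E_h(Sg_2)\le Ch\|Sg_2\|_{H^2(\Omega)}\le Ch\|v\|_{H^1(\Omega)}\le Ch^{1/2}\|g\|.\qquad∎$$

The case $\delta=1$ is the order $3/2$ asked for in [3]; we do not claim this case as new, cf. [19]. The range $\delta>1$ is a boundary concentrated counterpart of the estimates in [16].

## 4 Optimality of the convergence order

The exponent $s+1$ cannot be increased, even if the mesh and the polynomial degrees are chosen with knowledge of $u^*$.

**Theorem 4.1.** *Let $0<s<k$ and $\alpha>0$. There is a problem satisfying Assumptions 2.1 and 2.2 such that*

$$\|u^*-P(v)\|\ge C^{-1}n^{-(s+1)}$$

*for every $n\ge1$ and every piecewise polynomial $v$ on $\Gamma_2$ whose pieces $I$ have degrees at most $p_I\ge1$ with $\sum_Ip_I\le n$.*

In the example below, the traces of an $hp$ finite element space of dimension $N$ satisfy this condition with $n=N+1$. Thus the bound applies to the variational discretization in every such space.

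*Proof.* Take $\Omega=(0,\pi)\times(0,1)$, $D=1$, $c=f=0$, $u_a=-2$ and $u_b=2$. Let $\Gamma_2$ be the upper side, identified with $(0,\pi)$. By separation of variables, the trace of $S\sin(2^jx)$ is $\tau_j\sin(2^jx)$ with $\tau_j=2^{-j}\tanh(2^j)$. Put $a_j=2^{-j(s+1)}$ and

$$u^*=\sum_{j\ge1}a_j\sin(2^jx),\qquad y_d=\sum_{j\ge1}a_j\Big(\tau_j+\frac\alpha{\tau_j}\Big)\sin(2^jx).$$

Then $|u^*|\le1$ and (2.1) holds, so $u^*$ is the optimal control. On a uniform partition into $2^l$ intervals, the approximation error of $y_d$ is at most

$$C\sum_{j\ge1}2^{-js}\min\{1,2^{(j-l)(k+1)}\}\le C2^{-ls}.$$

This verifies Assumption 2.2.

Fix $m$ so large that $\sum_{i\ge1}2^{i(s+1)}\sin^m(2^{-i-1}\pi)\le1/8$. Let $j$ be the smallest integer with $2^j\ge2(m+2)n$. Let $\Delta_t$ be the forward difference with step $t=\pi2^{-j}$. It annihilates all terms of $u^*$ with index greater than $j$. By the choice of $m$,

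$$\big|2^{-m}\Delta_t^mu^*(x)-(-1)^ma_j\sin(2^jx)\big|\le a_j/8. \tag{4.1}$$

Let $F=\{x\in(0,\pi):|u^*-P(v)|>a_j/8\}$. Outside $F$ we have $|P(v)|<2$, and hence $P(v)=v$.

For $x_0\in[t/6,5t/6]$, put $x_i=x_0+it$. Let $b(x_0)$ be the number of indices $0\le i<2^j$ with $x_i\in F$. Call an index $i$ *good* if $x_i,\dots,x_{i+m+1}$ lie in one piece $I$ and outside $F$. At most $(m+1)n+(m+2)b(x_0)$ of the indices $0\le i<2^j$ are not good.

Let $i$ be good, and let $v_I$ be the polynomial representing $v$ on $I$. We have $\sin(2^jx_i)=(-1)^i\sin(2^jx_0)$ and $\sin(2^jx_0)\ge1/2$. By (4.1) and the definition of $F$, the polynomial $\Delta_t^mv_I$ takes nonzero values of opposite signs at $x_i$ and $x_{i+1}$. It has degree at most $p_I$, so each piece accounts for at most $p_I$ good indices.

It follows that $2^j\le(m+2)(n+b(x_0))$, and therefore $b(x_0)\ge2^j/(2m+4)$. Integration over $x_0$ shows that $F$ has length at least $\pi/(3m+6)$. Consequently,

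$$\|u^*-P(v)\|\ge\frac{a_j}8\Big(\frac\pi{3m+6}\Big)^{1/2}\ge C^{-1}n^{-(s+1)}.\qquad∎$$

These data also satisfy Assumption 2.2 with $s=0$. Since $s>0$ can be taken arbitrarily small, the exponent $1$ for general $L_2$ data cannot be increased either.

## 5 Conclusions and Generalizations

With graded boundary meshes and a sufficiently high fixed boundary degree, the worst-case convergence order of the BC-FEM for (1.1)–(1.3) is determined by the approximation order of the boundary data alone. Corners, changes of the boundary condition and switching points do not reduce it.

The analysis assumes exact integration and exact solution of the discrete problems. It bounds the number of unknowns; we have not estimated the arithmetic work or tested the method numerically. The constants depend on $\alpha$ and $k$ and may be large, since $\theta$ is small.

Two features of the problem are essential to the proof. Boundary observation makes the adjoint equation homogeneous in $\Omega$. In two dimensions, the kinks of the discrete controls are isolated points. Domain observation with nonanalytic data and three-dimensional problems would require further arguments.
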